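# A Telescoping Proof of the Anytime Deterministic Optimality Guarantees for Robust MCTS

Claude

*Autonomous unpublished manuscript*

## Abstract

A robust online planner must act after sampling only part of its search tree. Massas and Indelman (2026) showed that two quantities computed on that partial tree always enclose the optimal robust value. Their proof is a backward induction through the robust Bellman equation, supported by a lemma that compares their backups with an auxiliary Bellman-type backup. We prove the same theorem with one telescoping sum. Once the extreme reward is subtracted from every stage, each certificate, extended by zero outside the tree, is a potential whose expected decrease bounds the shifted reward. The argument needs no robust dynamic programming, no auxiliary backup, and no accounting of unsampled probability mass. It covers the original certificates at every node and for all reward signs. It also exhibits a policy that guarantees the lower certificate and a single model that holds every policy to the upper one.

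## 1 Introduction

In a robust Markov decision process (RMDP), a policy is judged by its expected return under the least favorable model in an uncertainty set. Monte Carlo Tree Search (MCTS) visits few of the possible futures, so certifying its decision requires control of the outcomes it has not seen.

Massas and Indelman (2026), abbreviated MI below, provide this control for their planner CAR-MCTS. Their main result (MI, Theorem 2) states that the lower and upper *robust deterministic backups*, LRDB and URDB, enclose the optimal robust value. These are not Bellman backups of the children's certificates. Each combines a projected value with a separately optimized measure of coverage. MI therefore introduce an auxiliary backup that charges an extreme return to the unsampled mass. They compare it with the optimal value by induction through the robust Bellman equation, and with their certificates in a separate lemma.

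We instead follow a single random trajectory. For the upper bound, the adversary plays the transition rows that the planner has already computed. For the lower bound, the agent plays the actions that the planner has already computed. A one-step inequality then holds at every stage, inside or outside the tree, and its sum is the theorem.

**Contributions.** The certificates and their validity are due to MI. This paper contributes the following.

- We prove MI's Theorem 2 directly from the definition of the robust value. The only tool is conditional expectation, and the optimal value enters only in the concluding inequality.
- We obtain a witness for each certificate from the same sum: a policy for the lower bound and a model for the upper bound.
- We give short proofs of MI's fixed-policy theorem and three corollaries, so that none of their five lemmas is needed.

## 2 Related Work

Iyengar (2005) and Nilim and El Ghaoui (2005) established dynamic programming for rectangular RMDPs, on which MI's proof rests. Buşoniu and Munos (2012) analyzed optimistic planning on partial trees with a known model, and Meggendorfer et al. (2025) developed anytime lower and upper value iteration for RMDPs. Both propagate their bounds by Bellman backups, which MI's certificates need not satisfy (Section 5.2). Barenboim and Indelman (2023) derived deterministic bounds from unnormalized projected models for nominal POMDPs, and MI developed the robust counterpart. We know of no other proof of MI's theorem.

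Our tools are classical. Bounding a return by a supermartingale is the verification argument of gambling theory and stochastic control (Dubins and Savage, 1965). Telescoping potentials underlie reward shaping (Ng et al., 1999), and Wang and Atia (2026) use verification against history-dependent opponents in average-reward RMDPs. Machado et al. (2014) shift rewards so that the zero function becomes optimistic. We also share one observation with MI: inequality (8) below, which is immediate from the definitions, is a step in the proof of their Lemma 5. What we add is that their certificate, shifted and extended by zero, is itself a potential for verification.

## 3 Preliminaries

Let $\mathcal S$ and $\mathcal A$ be finite state and action spaces, $H$ the horizon, and $r:\mathcal S\times\mathcal A\to[r_{\min},r_{\max}]$ the reward. The two reward bounds may have any signs. A history at time $t$ is $h_t=(s_{0:t},a_{0:t-1})$, and $(h_t,a,s)$ is its extension by action $a$ and state $s$.

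A policy $\pi$ maps histories to actions. A model $P$ assigns a row $P(h,a)\in\Delta(\mathcal S)$ to each history-action pair, which includes sequences of Markov kernels as a special case. Starting at $h_t$, the pair $(\pi,P)$ generates random histories $h_t,\dots,h_H$ with rewards $r_j=r(s_j,a_j)$. For a nonempty uncertainty set $\mathcal P$ of models, define

$$
V^\pi(h_t;P)=\mathbb E\sum_{j=t}^{H-1}r_j,\qquad
V^{\pi,\mathrm{rob}}(h_t)=\inf_{P\in\mathcal P}V^\pi(h_t;P),\qquad
V^{*,\mathrm{rob}}(h_t)=\max_\pi V^{\pi,\mathrm{rob}}(h_t).
\tag{1}
$$

The action value $Q^{*,\mathrm{rob}}(h_t,a)$ is the same maximum over policies with $\pi(h_t)=a$.

We use MI's history-based notion of rectangularity. The set $\mathcal P$ is *rectangular* if it consists of all models with $P(h,a)\in\mathcal P(h,a)$ for every $(h,a)$, where the $\mathcal P(h,a)$ are given nonempty sets of rows. In that case $V^{*,\mathrm{rob}}$ solves the robust Bellman equation (Iyengar, 2005), which is the form in which MI use it. Our proofs do not use this fact.

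## 4 Simplified Robust MDP

The sampled tree $\mathcal T$ is any set of histories of times at most $H-1$ that is closed under taking prefixes. In particular, a trajectory that leaves $\mathcal T$ never returns. The sampled support at $(h,a)$ is $\widehat{\mathcal S}(h,a)=\{s:(h,a,s)\in\mathcal T\}$. It is empty at time $H-1$, after which no reward is collected.

### 4.1 Projected Transition Model

Projection keeps the entries of a row that lie in the sampled support, without renormalizing. For a row $p$ at $(h,a)$ and a function $f$ of histories, write

$$
\mathbb E_p[f]=\sum_{s\in\mathcal S}p(s)f(h,a,s),\qquad
\widehat{\mathbb E}_p[f]=\sum_{s\in\widehat{\mathcal S}(h,a)}p(s)f(h,a,s).
$$

Let $h_t\in\mathcal T$, and let $I_j$ be the indicator of $h_j\in\mathcal T$. The product of projected probabilities along a path in $\mathcal T$ is the probability of that path. MI's simplified value and cumulative in-support mass, which are sums over such paths, are therefore

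$$
\widehat V^\pi(h_t;P)=\mathbb E\sum_{j=t}^{H-1}I_jr_j,\qquad
m^\pi(h_t;P)=\mathbb E\sum_{j=t}^{H-1}I_j.
\tag{2}
$$

### 4.2 Projected Uncertainty Set

The projected uncertainty set is the image of $\mathcal P$ under projection. A quantity that depends only on the retained entries takes the same values over $\mathcal P$ as over this image. We therefore write all optimizations over full models or rows. In particular, $\widehat V^{\pi,\mathrm{rob}}(h_t)=\inf_{P\in\mathcal P}\widehat V^\pi(h_t;P)$.

## 5 Anytime Deterministic Guarantees

The theorems and corollaries below are numbered as in MI.

### 5.1 Fixed-Policy Guarantees

**Theorem 1 (Fixed-policy deterministic bounds; MI).** *For any uncertainty set $\mathcal P$, policy $\pi$ and node $h_t\in\mathcal T$,*

$$
\mathcal L^\pi(h_t)\le V^{\pi,\mathrm{rob}}(h_t)-\widehat V^{\pi,\mathrm{rob}}(h_t)\le\mathcal U^\pi(h_t),
\tag{3}
$$

*where*

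$$
\mathcal L^\pi(h_t)=\inf_{P\in\mathcal P}r_{\min}\bigl(H-t-m^\pi(h_t;P)\bigr),\qquad
\mathcal U^\pi(h_t)=\sup_{P\in\mathcal P}r_{\max}\bigl(H-t-m^\pi(h_t;P)\bigr).
$$

See Appendix A.1 for the proof. Call $\mathcal T$ *complete below $h_t$* if it contains every extension of $h_t$ up to time $H-1$. There are finitely many histories, so a tree whose supports increase to the full state space is complete after finitely many expansions.

**Corollary 1 (Asymptotic convergence; MI).** *Once $\mathcal T$ is complete below $h_t$, we have $\widehat V^{\pi,\mathrm{rob}}(h_t)=V^{\pi,\mathrm{rob}}(h_t)$.*

**Corollary 2 (Monotonic tightening; MI).** *Enlarging $\mathcal T$ cannot increase $|\mathcal L^\pi(h_t)|$ or $|\mathcal U^\pi(h_t)|$.*

Both follow from

$$
H-t-m^\pi(h_t;P)=\mathbb E\sum_{j=t}^{H-1}(1-I_j).
\tag{4}
$$

This quantity is nonnegative, does not increase as $\mathcal T$ grows, and vanishes on a complete tree. Each of $|\mathcal L^\pi|$ and $|\mathcal U^\pi|$ is a fixed nonnegative multiple of its infimum or supremum over $\mathcal P$, the choice depending only on the sign of the reward bound.

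### 5.2 Optimality Guarantees

From now on $\mathcal P$ is rectangular. We first recall the certificates (MI, equations (15)–(20) and (22)). They come from two separate runs of one recursion: an *upper* run with $c=r_{\max}$ and a *lower* run with $c=r_{\min}$. Each run stores a projected value $\widehat V$ and a coverage $\delta$ at every node, starting from the leaves.

At $h=h_t\in\mathcal T$, for every action $a\in\mathcal A$ and row $p\in\mathcal P(h,a)$, set

$$
F(h,a,p)=r(s_t,a)+\widehat{\mathbb E}_p[\widehat V]+c\bigl(H-1-t-\widehat{\mathbb E}_p[1+\delta]\bigr),
\tag{5}
$$

$$
B(h,a)=\min_{p\in\mathcal P(h,a)}F(h,a,p),\qquad B(h)=\max_aB(h,a).
\tag{6}
$$

Let $a_h$ be a maximizing action and $p_h$ a minimizing row for $a_h$. The node stores

$$
\widehat V(h)=r(s_t,a_h)+\widehat{\mathbb E}_{p_h}[\widehat V],\qquad
\delta(h)=\inf_{p\in\mathcal P(h,a_h)}\widehat{\mathbb E}_p[1+\delta].
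\tag{7}
$$

At time $H-1$ the sums are empty, so $B(h,a)=r(s_{H-1},a)$ and $\delta(h)=0$. Ties are broken arbitrarily. As in MI, the definition presupposes minimizing rows in (6), which exist whenever the row sets are closed.

The infimum in (7) is replaced by a supremum in the upper run if $r_{\max}<0$, and in the lower run if $r_{\min}>0$ (MI, Appendix A.1). Since $p_h$ is one of the competing rows, in every sign case

$$
c\,\delta(h)\le c\,\widehat{\mathbb E}_{p_h}[1+\delta]\quad\text{(upper run)},\qquad
c\,\delta(h)\ge c\,\widehat{\mathbb E}_{p_h}[1+\delta]\quad\text{(lower run)}.
\tag{8}
$$

The function $B$ is called $\mathrm{URDB}$ in the upper run and $\mathrm{LRDB}$ in the lower run. The corresponding greedy policies $h\mapsto a_h$ are $\pi^U$ and $\pi^L$. We also let $P^U$ be the model that uses a minimizing row of the upper run at every $(h,a)$ with $h\in\mathcal T$. Outside $\mathcal T$, choose actions and admissible rows arbitrarily. Rectangularity gives $P^U\in\mathcal P$.

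**Theorem 2 (Optimal robust value bounds; MI).** *Let $\mathcal P$ be rectangular. At every node $h\in\mathcal T$,*

$$
\mathrm{LRDB}(h,\pi^L(h))\le V^{*,\mathrm{rob}}(h)\le\mathrm{URDB}(h,\pi^U(h)),
\tag{9}
$$

*and for every action $a$,*

$$
\mathrm{LRDB}(h,a)\le Q^{*,\mathrm{rob}}(h,a)\le\mathrm{URDB}(h,a).
\tag{10}
$$

The proof, in Appendix A.2, is independent of Theorem 1. It shows that $\pi^L$ earns at least $\mathrm{LRDB}(h)$ under every admissible model, and that no policy earns more than $\mathrm{URDB}(h)$ under $P^U$.

**Corollary 3 (Asymptotic optimality; MI).** *Once $\mathcal T$ is complete below $h$, both bounds in (9) equal $V^{*,\mathrm{rob}}(h)$.*

See Appendix A.3 for the proof.

**Action pruning and certification.** By (10), $\mathrm{URDB}(h,a)<\mathrm{LRDB}(h,a')$ implies that $a$ is strictly worse than $a'$. This justifies both the pruning rule and the stopping rule of CAR-MCTS.

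**Relation to Bellman backups.** The separate optimization of $\delta$ in (7) affects the certificate. Take $H=3$, one action, two states and reward range $[0,1]$. Let $\mathcal T$ be a path $h_0,h_1,h_2$ with zero rewards. Suppose the step from $h_0$ to $h_1$ is certain and every row is admissible at $h_1$. Then $\mathrm{URDB}(h_1)=\widehat V(h_1)=\delta(h_1)=0$, so $\mathrm{URDB}(h_0)=1$. A Bellman backup of the child's certificate would give $0$.

Our proof uses the definition of $\delta$ only through (8). It therefore also covers the variant that stores $\delta(h)=\widehat{\mathbb E}_{p_h}[1+\delta]$, for which (8) is an equality.

## 6 Conclusion

Subtracting the extreme reward gives every stage outside the sampled tree a known sign, so the zero potential suffices there. Inside the tree, the shifted certificate is the potential. Summing along a trajectory proves MI's optimality guarantee and supplies a witness for each bound. The robust Bellman equation, from which the original proof starts, follows as the special case of a complete tree.

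## A Mathematical Analysis and Proofs

### A.1 Proof of Theorem 1 (Fixed-policy deterministic bounds)

This is MI's argument, shortened by the use of indicators. For every $P\in\mathcal P$, equations (1) and (2) give

$$
V^\pi(h_t;P)-\widehat V^\pi(h_t;P)=\mathbb E\sum_{j=t}^{H-1}(1-I_j)r_j.
$$

Bounding $r_j$ by $r_{\min}$ and $r_{\max}$ and using (4), we obtain

$$
\widehat V^\pi(h_t;P)+\mathcal L^\pi(h_t)\le V^\pi(h_t;P)\le\widehat V^\pi(h_t;P)+\mathcal U^\pi(h_t).
$$

Taking infima over $P$ proves (3). ∎

### A.2 Proof of Theorem 2 (Optimal robust value bounds)

For either run, define the potential

$$
\Phi(h_j)=\begin{cases}B(h_j)-c\,(H-j),&h_j\in\mathcal T,\\ 0,&h_j\notin\mathcal T.\end{cases}
$$

**Upper bound.** Here $c=r_{\max}$. For $h\in\mathcal T$ we have $B(h)=F(h,a_h,p_h)$, so (5), (7) and (8) give

$$
\Phi(h)=\widehat V(h)-c\bigl(1+\widehat{\mathbb E}_{p_h}[1+\delta]\bigr)\le\widehat V(h)-c\bigl(1+\delta(h)\bigr).
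\tag{11}
$$

Run any policy $\pi$ against $P^U$ from $h_t\in\mathcal T$, and let $p_j$ be the row used at stage $j$. We claim that at every stage

$$
r_j-c+\mathbb E_{p_j}[\Phi]\le\Phi(h_j).
\tag{12}
$$

If $h_j\notin\mathcal T$, then $\Phi$ vanishes at $h_j$ and its children, and (12) reads $r_j\le c$. If $h_j\in\mathcal T$, apply (11) at the sampled children. Since $\Phi$ vanishes at the others,

$$
r_j-c+\mathbb E_{p_j}[\Phi]\;\le\;r_j-c+\widehat{\mathbb E}_{p_j}\bigl[\widehat V-c(1+\delta)\bigr]\;=\;F(h_j,a_j,p_j)-c\,(H-j)\;\le\;\Phi(h_j).
$$

The last step holds because $p_j$ is a minimizing row, so that $F(h_j,a_j,p_j)=B(h_j,a_j)\le B(h_j)$.

Take expectations in (12) and sum over $j=t,\dots,H-1$. Since $\mathbb E_{p_j}[\Phi]=\mathbb E[\Phi(h_{j+1})\mid h_j]$ and $\Phi(h_H)=0$, the potentials telescope, leaving

$$
V^\pi(h_t;P^U)\le\Phi(h_t)+c\,(H-t)=\mathrm{URDB}(h_t).
$$

**Lower bound.** Take the lower run, with $c=r_{\min}$, and run $\pi^L$ against any $P\in\mathcal P$. The three comparisons used above all reverse:

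- Inequality (11) reverses, by (8).
- Outside the tree, $r_j\ge c$.
- Inside the tree, $p_j$ is admissible and $a_j$ is greedy, so $F(h_j,a_j,p_j)\ge B(h_j,a_j)=B(h_j)$.

Hence (12) reverses, and the same sum gives $V^{\pi^L}(h_t;P)\ge\mathrm{LRDB}(h_t)$.

By (1) and $P^U\in\mathcal P$, the two bounds yield

$$
\mathrm{LRDB}(h_t)\le\inf_{P\in\mathcal P}V^{\pi^L}(h_t;P)\le V^{*,\mathrm{rob}}(h_t)\le\max_\pi V^\pi(h_t;P^U)\le\mathrm{URDB}(h_t),
$$

which is (9).

For (10), apply the same argument with $a$ as the only action allowed at $h_t$. Nothing below $h_t$ changes, while $B(h_t)$ becomes $B(h_t,a)$ and $V^{*,\mathrm{rob}}(h_t)$ becomes $Q^{*,\mathrm{rob}}(h_t,a)$. ∎

### A.3 Proof of Corollary 3 (Asymptotic optimality)

On a complete subtree, $\widehat{\mathbb E}_p=\mathbb E_p$ before time $H-1$. Working backward from $\delta(h_{H-1})=0$, every row at a node of time $j$ therefore satisfies $\widehat{\mathbb E}_p[1+\delta]=H-1-j$. The term containing $c$ in (5) vanishes, so $\widehat V(h_j)=B(h_j)$, and both runs reduce to the same recursion

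$$
B(h_j)=\max_a\min_{p\in\mathcal P(h_j,a)}\bigl\{r(s_j,a)+\widehat{\mathbb E}_p[B]\bigr\}.
$$

Thus $\mathrm{LRDB}(h)=\mathrm{URDB}(h)$, and by (9) both equal $V^{*,\mathrm{rob}}(h)$. ∎
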